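# Short-term Recurrence Anderson Mixing Without Restarts: A Full-Memory Equivalence for Nonlinear Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Bao and Liu showed that Anderson mixing (AM) with two corrected historical pairs reproduces full-memory AM on strongly convex quadratics. Their nonlinear convergence theorem needs restarts and boundedness checks, and gives no such equivalence. We introduce a lifted short-term recurrence (LST-AM) that stores two vector pairs and three scalars, never restarts, and uses $k+O(\log k)$ function evaluations for $k$ iterations. Suppose the linearized problem at the solution is symmetric positive definite and the starting point is close to the solution. We prove that the lifted residual norms of LST-AM equal, at every iteration, those of full-memory AM on one fixed quadratic problem in a larger space. The spectrum of that problem clusters around the linearized spectrum and one additional point. This gives Krylov min-max bounds of every degree, and the Chebyshev rate in a dimension-independent neighbourhood of inverse-polynomial size in the condition number. For nonsymmetric contractions, the same method has Q-linearly convergent residuals.

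## 1 Introduction

Anderson mixing (Anderson, 1965) solves a fixed-point problem $x=g(x)$ in $\mathbb R^d$ by combining earlier iterates so that the same combination of their residuals $r(x)=g(x)-x$ is as small as possible. With the whole history, AM is essentially GMRES on linear problems (Walker & Ni, 2011). Its storage then grows with the iteration count.

Wei, Bao and Liu (2022) removed this cost for symmetric positive definite (SPD) linear problems. Their Theorem 1 states that a short-term recurrence, ST-AM, produces the iterates of full-memory AM from two stored pairs. For nonlinear contractions with constant $\kappa$, they add boundedness checks and restart every $m$ steps. Their Theorem 2 gives

$$\|r_{k+1}\|\le\theta_k(|1-\beta_k|+\kappa\beta_k)\|r_k\|+\hat\kappa\sum_{j=0}^{k\bmod m}O(\|r_{k-j}\|^2).\tag{1}$$

Here $\beta_k$ is the mixing parameter, $\hat\kappa$ is a Lipschitz constant of $g'$, and $\theta_k\le1$ is known only after the step is computed. Thus (1) guarantees no improvement over the fixed-point iteration.

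We show that the equivalence with full-memory AM survives nonlinearity, in a backward-error sense, if the recurrence keeps track of its own accumulated weights. The contributions are the following.

1. We construct LST-AM, a two-pair method without restarts or acceptance tests. With its penalty set to zero, it coincides with ST-AM on strongly convex quadratics.
2. We extend the equivalence theorem to nonlinear maps (Theorem 1). A single quadratic problem accounts for the entire infinite run. Symmetry is required only at the solution, and $g$ need not be contractive.
3. For general contractions, we obtain a one-step bound without the history terms in (1) (Theorem 2).

## 2 Related work

The closest nonlinear result is that of Wei, Bao, Liu and Yang (2023). They compare each cycle of restarted AM with a Krylov method for the linearized problem, and treat short recurrences for symmetric Jacobians. Their cycles have bounded length and can be ended early by two safeguards. The polynomials in their bounds therefore have bounded degree, and the neighbourhood is not quantified. Theorem 1 permits every degree in one quantified neighbourhood.

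Tang et al. (2024) extend the linear equivalence to nonsingular symmetric matrices and use restarts to control error growth. Garner, Lerman and Zhang (2023) and Lerman and Zhang (2026) show that windowed AM can beat the fixed-point factor, with bounded coefficients imposed in the nonlinear case. These results do not give the Krylov min-max rate for nonlinear maps.

Several ingredients of our method are known. The three-point affine recurrence is CROP (Ziółkowski et al., 2008), whose relation to AM and possible nonlinear breakdown are studied by Wan and Międlar (2024). Quadratic penalties on extrapolation weights are used by Scieur, d'Aspremont and Bach (2020). Occasional recomputation of residuals is standard for Krylov solvers (van der Vorst & Ye, 2000).

Interpreting a perturbed recurrence as an exact one for a larger matrix is due to Greenbaum (1989). Chen (2026), building on Paige (2010), obtains such a model for finitely many Lanczos steps by dilation into copies of the original space. Our Lemma 2 is a version of that construction for infinitely many steps with summable errors.

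These results do not apply directly to ST-AM, because its errors are inherited from earlier steps and can grow exponentially. The new idea here is a lifting in which the inherited errors are controlled by one additional eigenspace of a self-adjoint operator.

## 3 Methodology

Write $r_k=r(x_k)$ and assume $r_0\ne0$. Let $\mathcal P_k$ be the real polynomials of degree at most $k$ with $p(0)=1$. For compact $K\subset(0,\infty)$, put

$$\mathcal E_k(K)=\inf_{p\in\mathcal P_k}\max_{s\in K}|p(s)|.$$

We use the classical Chebyshev bound

$$\mathcal E_k([a,b])\le2\left(\frac{\sqrt{b/a}-1}{\sqrt{b/a}+1}\right)^k.\tag{2}$$

### 3.1 Anderson mixing and its accumulated weights

AM and ST-AM form $\bar x_k=\sum_{j\le k}\xi_jx_j$ and $\bar r_k=\sum_{j\le k}\xi_jr_j$, where $\sum_j\xi_j=1$, and then set $x_{k+1}=\bar x_k+\beta_k\bar r_k$. A short recurrence does not store the old residuals, but their weights need not be small.

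For example, let $r(x)=b-Ax$ with $A$ SPD and $L=\|A\|$, and let $\beta_k=\beta$. Before termination, $\bar r_k=p_k(A)r_0$, where the GMRES polynomial $p_k$ has $k$ roots in $(0,L]$. We also have $r_j=(I-\beta A)p_{j-1}(A)r_0$ for $j\ge1$. Evaluating the resulting polynomial identity at $1/\beta$ gives

$$\xi_0=p_k(1/\beta).$$

If $\beta\le1/(3L)$, then $|\xi_0|\ge2^k$. For a nonlinear map, the weight of $r_0$ also multiplies its Taylor remainder. This suggests making the method treat $1/\beta$ as an additional eigenvalue.

### 3.2 The lifted short-term recurrence Anderson mixing

Let $\mathcal H=\mathbb R^d\oplus\ell^2$, and let $e_j$ be the standard basis of $\ell^2$. Fix $c\ge0$. If the $j$-th function call is made at $x$, define its *lifted residual* by

$$\hat r(x)=(r(x),\sigma_je_j),\qquad\sigma_j=c\|r(x)\|^{3/2}.$$

Every call uses a new basis vector. For an integer $m\ge2$, let $\mathcal R=\{m,2m,4m,\dots\}$. For $m=\infty$, let $\mathcal R=\emptyset$.

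**Algorithm 1 (LST-AM).** The stored lifted vectors are written $y_i=(\bar r_i,u_i)$.

1. Compute $\hat r_0=\hat r(x_0)$. Set $\bar x_{-1}=\bar x_0=x_0$ and $y_{-1}=y_0=\hat r_0$.
2. For $k=0,1,\dots$, while $y_k\ne0$, perform Lines 3–5.
3. *Refresh.* If $k\in\mathcal R$, replace $y_i$ by $(0,u_i)+\hat r(\bar x_i)$ for $i=k-1,k$.
4. *Mixing.* Set $x_{k+1}=\bar x_k+\beta_k\bar r_k$ and $\hat r_{k+1}=\hat r(x_{k+1})$.
5. *Projection.* Choose $\alpha_0+\alpha_1+\alpha_2=1$ to minimize the norm of
$$y_{k+1}=\alpha_0\hat r_{k+1}+\alpha_1y_k+\alpha_2y_{k-1},$$
and set $\bar x_{k+1}=\alpha_0x_{k+1}+\alpha_1\bar x_k+\alpha_2\bar x_{k-1}$.

The vectors $u_i$ are never formed. Only the $2\times2$ Gram matrix $\Omega$ of $(u_k,u_{k-1})$ is needed. Initially all its entries are $c^2\|r_0\|^3$, and a refresh adds the two new values $\sigma_j^2$ to its diagonal. Line 5 minimizes

$$\|\alpha_0r_{k+1}+\alpha_1\bar r_k+\alpha_2\bar r_{k-1}\|^2+\alpha_0^2c^2\|r_{k+1}\|^3+(\alpha_1,\alpha_2)\Omega(\alpha_1,\alpha_2)^{\mathrm T}$$

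and updates

$$\Omega\leftarrow Z\Omega Z^{\mathrm T}+\operatorname{diag}(\alpha_0^2c^2\|r_{k+1}\|^3,0),\qquad Z=\begin{pmatrix}\alpha_1&\alpha_2\\1&0\end{pmatrix}.$$

The history thus consists of four vectors in $\mathbb R^d$ and three scalars. Computing $r_{k+1}$ takes at most $k+2+2\log_2(k+1)$ calls. A refresh keeps both stored points, so it discards no search direction.

From now on, $y_k=(\bar r_k,u_k)$ denotes the vector as first produced, before any refresh, and $t_k=\|y_k\|$.

**Assumption 1.** There are a point $x^*$, an invertible matrix $A$, and constants $\hat\kappa\ge0$, $\rho>0$ such that

$$\|r(x)-A(x^*-x)\|\le\tfrac{\hat\kappa}2\|x-x^*\|^2\quad\text{on }\mathcal B(\rho)=\{x:\|x-x^*\|\le\rho\}.$$

Set $\mu=1/\|A^{-1}\|$. After reducing $\rho$ if necessary, $\hat\kappa\rho\le\mu$.

The hypotheses on $g$ behind (1) imply Assumption 1 with $A=I-g'(x^*)$. Define

$$M=2\hat\kappa/\mu^2,\qquad\varepsilon=(c+M/c)\|r_0\|^{1/2}.$$

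We take $c>0$, except that $c=M=0$ is allowed, with $M/c:=0$. For every fixed $c>0$ we have $\varepsilon\to0$ as $x_0\to x^*$, so the method does not need to know $M$.

### 3.3 Equivalence with full-memory Anderson mixing

Suppose that $A$ is SPD and $\beta_k=\beta>0$. Define

$$\Sigma=\operatorname{spec}(A)\cup\{1/\beta\},\quad\lambda=\min\Sigma,\quad\Lambda=\max\Sigma,\quad\chi=\Lambda/\lambda,$$

and $\omega=\max\{1,\|I-\beta A\|\}\le\chi$. Write $\Sigma_\delta=\Sigma+[-\delta,\delta]$.

Let $B=A\oplus\beta^{-1}I$ on $\mathcal H$. Let $\mathbf H=\mathcal H\oplus\mathcal H\oplus\cdots$, and let $Jv=(v,0,\dots)$. Operators on $\mathcal H$, including $B$, act componentwise on $\mathbf H$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold with $A$ SPD, and let $\beta_k=\beta>0$ and $2\le m<\infty$. Suppose that $x_0\in\mathcal B(\rho)$, $16\omega\|r_0\|\le\mu\rho$, and*

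$$\delta:=C\Lambda\,\omega^{3/2}\chi^{7/4}(m+\sqrt\chi)\,\varepsilon\le\lambda/2.\tag{3}$$

*Then LST-AM evaluates $g$ only in $\mathcal B(\rho)$, and it can stop only with $\bar x_k=x^*$. The following statements hold throughout the run.*

*(i) There is one self-adjoint operator $\tilde B$ on $\mathbf H$, independent of $k$, with $\|\tilde B-B\|\le\delta$ and*

$$t_k=\min_{p\in\mathcal P_k}\|p(\tilde B)J\hat r_0\|.\tag{4}$$

*(ii) $\|r_{k+1}-(I-\beta A)\bar r_k\|\le(\delta/\Lambda)t_k$.*

*(iii) $\|r_{k+1}\|\le3\omega\,\mathcal E_k(\Sigma_\delta)\|r_0\|$.*

Appendix A.3 contains the proof. The right side of (4) is the $k$-th GMRES residual norm. Equivalently, it is the $k$-th intermediate residual norm of full-memory AM on the strongly convex quadratic with Hessian $\tilde B$ and initial residual $J\hat r_0$.

**Remark 1.** For an SPD linear problem and $c=0$, we have $\delta=0$ and $\rho$ is arbitrary. Then (4) reads $\|\bar r_k\|=\min_{p\in\mathcal P_k}\|p(A)r_0\|$. By induction, $\bar x_k-x_0$ lies in $\operatorname{span}\{r_0,\dots,A^{k-1}r_0\}$, so $\bar x_k$ is the GMRES iterate. This is the equivalence of Wei, Bao and Liu for constant $\beta$.

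**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

*(a) Let $L=\|A\|$ and $1/\beta\in[(\mu+L)/2,L]$, so that $\chi=L/\mu$. Take $m=2$, $c=\sqrt M$ and $\vartheta\in(0,1/2]$. The condition*

$$M\|r_0\|\le\frac{\vartheta^2}{36C^2\chi^{13/2}}$$

*implies (3), and gives*

$$\|r_{k+1}\|\le6\left(\frac{\sqrt{\chi'}-1}{\sqrt{\chi'}+1}\right)^k\|r_0\|,\qquad\chi'=\frac{\chi+\vartheta}{1-\vartheta}.$$

*(b) Let $K\subset(0,\infty)$ be a compact set containing $\operatorname{spec}(A)$, and let $\limsup_k\mathcal E_k(K)^{1/k}<\varrho<1$. There are $\delta_0>0$ and $j\in\mathbb N$, depending only on $K,\beta,\varrho$, such that $\delta\le\delta_0$ implies $\|r_{k+1}\|\le3\omega\varrho^{k-j}\|r_0\|$.*

*(c) If $\Sigma$ has $l$ points, then*

$$\|r_{k+1}\|\le3\omega(\chi^{l-1}\delta/\lambda)^{\lfloor k/l\rfloor}\|r_0\|.$$

*For a fixed problem and fixed parameters, the R-linear convergence factor is therefore $O(\|r_0\|^{1/(2l)})$.*

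**Remark 2.** No refresh occurs in the first $m$ iterations, and (3) allows $m$ of order $\|r_0\|^{-1/2}$. The method with exactly one call per iteration therefore obeys Theorem 1 for that many steps. Refreshing serves only to extend the statement to the infinite run.

### 3.4 General fixed-point problems

The next result needs neither symmetry nor refreshing.

**Theorem 2.** *Let Assumption 1 hold, let $2\le m\le\infty$, and suppose $\|I-\beta_kA\|\le\kappa_0<1$ for all $k$. Put $h=(1-\kappa_0)/2$. If $x_0\in\mathcal B(\rho)$, $16\|r_0\|\le\mu\rho$ and $\varepsilon\le h^{3/2}/120$, then LST-AM can stop only at $x^*$, and*

$$\|r_{k+1}\|\le\theta_k\left(\|I-\beta_kA\|+\frac{120\varepsilon}{\sqrt h}\right)\|r_k\|\le(1-h)\|r_k\|,$$

*where $\theta_k=t_k/\|\hat r_k\|\le1$.*

Appendix A.4 contains the proof. For a smooth $\kappa$-contraction and $\beta_k>0$, we have $\|I-\beta_kA\|\le|1-\beta_k|+\kappa\beta_k$. Theorem 2 therefore covers all maps and mixing parameters covered by (1).

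## 4 Conclusion

A two-pair Anderson recurrence can retain the behaviour of full-memory AM on nonlinear problems without restarting. Its lifted residual norms are exactly those of full-memory AM on a nearby quadratic in a larger space, and its true residuals satisfy the corresponding min-max bounds.

The results are local, assume exact arithmetic, and concern LST-AM rather than the unmodified ST-AM. We do not claim that the powers of $\chi$ are optimal. Since $\delta$ is of order $\|r_0\|^{1/2}$, the second-order remainder of Wei et al. (2023) can be sharper over one cycle of fixed length. Whether Theorem 1 holds for all $k$ without any refresh remains open.

## A Proofs

### A.1 Control of the inherited nonlinear errors

Put $\psi(x)=r(x)-A(x^*-x)$. On $\mathcal B(\rho)$, Assumption 1 gives $\|\psi(x)\|\le\frac12\|A(x^*-x)\|$. Hence

$$\tfrac12\|A(x^*-x)\|\le\|r(x)\|\le\tfrac32\|A(x^*-x)\|,\qquad\|\psi(x)\|\le M\|r(x)\|^2.\tag{5}$$

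Also, $\|A(x^*-x)\|\le\mu\rho$ implies $x\in\mathcal B(\rho)$.

In this subsection $A$ need not be symmetric. Let $h\in(0,1/2]$, and let $\omega\ge1$ bound all the norms $\|I-\beta_kA\|$. Let $\tau(k)$ be the largest element of $\{0\}\cup\mathcal R$ that is at most $\max\{k-2,0\}$. Define

$$\pi_k=(1-h)^k,\qquad\nu_k=9\varepsilon(\omega\pi_{\tau(k)}/h)^{1/2},\qquad G_k=(I-\beta_kA)\oplus0.$$

The sequence $\nu_k$ is nonincreasing. If $m<\infty$, then $\tau(k)\ge(k-2)/2$ for $k\ge m+2$. Since $(1-h)^{1/4}\le1-h/4$, it follows that

$$\sum_{k\ge0}\nu_k\le9\varepsilon(\omega/h)^{1/2}(m+2+4/h).\tag{6}$$

Within an iteration, primes denote the stored values after Line 3.

**Lemma 1.** *Suppose $x_0\in\mathcal B(\rho)$, $16\omega\|r_0\|\le\mu\rho$ and $\nu_0\le1/4$. Suppose also that $0<t_j\le2\pi_jt_0$ for $0\le j\le k$. Then all calls through iteration $k$ lie in $\mathcal B(\rho)$, and in iteration $k$,*

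$$\|y_i'-y_i\|\le4\nu_kt_i\quad(i=k-1,k),\qquad\|\hat r_{k+1}-G_ky_k\|\le12\omega\nu_kt_k.\tag{7}$$

*Moreover, $\|\hat r_k\|\le(1+\nu_k)\|r_k\|$, and $y_{k+1}=0$ implies $\bar x_{k+1}=x^*$.*

*Proof.* Note that $t_0\le(1+\varepsilon)\|r_0\|\le2\|r_0\|$.

*An invariant.* Call a function call *active* if it belongs to the latest completed refresh or follows it. Before the first refresh, every call is active. We treat the two calls of a refresh as simultaneous.

Let $\psi_j$ be the remainder at call $j$. Define $N:\ell^2\to\mathbb R^d$ by $Ne_j=\psi_j/\sigma_j$ for active calls with $\sigma_j\ne0$, and $Ne_j=0$ otherwise. For calls in $\mathcal B(\rho)$, (5) shows that $\sigma_j=0$ implies $\psi_j=0$.

As long as all calls lie in the ball, every stored pair $(\bar x,(\bar r,u))$ satisfies

$$\bar r=A(x^*-\bar x)+Nu.\tag{8}$$

Indeed, each newly evaluated pair satisfies (8), and affine combinations preserve it. An ordinary call changes $N$ only on a new coordinate. After a refresh, $N$ annihilates the old $u_i$, so both refreshed pairs satisfy (8).

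The Frobenius norm bound and (5) give

$$\|N\|^2\le(M/c)^2\sum_{\text{active calls}}\|r(x)\|.\tag{9}$$

*The induction.* We prove, in chronological order, that each call in iteration $j\le k$ satisfies

$$x\in\mathcal B(\rho),\qquad\|r(x)\|\le24\omega\pi_j\|r_0\|.\tag{10}$$

First we record two consequences for calls already known to satisfy (10).

There are at most three calls per iteration. If the latest completed refresh was in iteration $\tau$, with $\tau=0$ if there was none, the sum in (9) is at most $73\omega\pi_\tau\|r_0\|/h$. This includes the initial call. Throughout iteration $j$ we have $\tau\ge\tau(j+1)$, and so $\|N\|\le\nu_{j+1}$.

Next, a call satisfying (10) has

$$(c+M/c)\|r(x)\|^{1/2}\le5\varepsilon(\omega\pi_j)^{1/2}\le\nu_{j+1}\le1.$$

In particular $M\|r(x)\|\le(M/c)\|r(x)\|^{1/2}$. Its weight $\sigma=c\|r(x)\|^{3/2}$ therefore satisfies

$$\|\psi(x)\|+\sigma\le\nu_{j+1}\|r(x)\|.\tag{11}$$

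Now consider iteration $j$ and write $\nu=\nu_{j+1}$. If $j\in\mathcal R$, then $j-1\notin\mathcal R$, so the stored vectors are the original $y_{j-1},y_j$. For $i=j-1,j$, we have $t_i\le8\pi_j\|r_0\|$. By (8),

$$\|A(x^*-\bar x_i)\|\le2t_i\le\mu\rho.$$

Thus $\bar x_i\in\mathcal B(\rho)$ and $\|r(\bar x_i)\|\le3t_i$, which proves (10) for these calls. With $N$ taken before the refresh, the change in $y_i$ is $(\psi(\bar x_i)-Nu_i,\sigma e_{\rm new})$. By (11), its norm is at most $4\nu t_i$.

In every case $\|y_j'-y_j\|\le4\nu t_j$, so $\|y_j'\|\le2t_j$. Equation (8) gives

$$A(x^*-x_{j+1})=(I-\beta_jA)\bar r_j'-Nu_j'.$$

The right side has norm at most $4\omega t_j\le16\omega\pi_j\|r_0\|$. Hence $x_{j+1}\in\mathcal B(\rho)$ and $\|r_{j+1}\|\le6\omega t_j$. This proves (10) for the remaining call. Furthermore,

$$\hat r_{j+1}-G_jy_j'=(\psi(x_{j+1})-Nu_j',\ \sigma e_{\rm new})$$

has norm at most $(6\omega+2)\nu t_j$. Replacing $y_j'$ by $y_j$ adds at most $4\omega\nu t_j$. This proves the second bound in (7).

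Each $y_i$ is refreshed at most once, in iteration $i$ or $i+1$. This gives the first bound in (7). The bound on $\|\hat r_k\|$ follows from (11), or from $\varepsilon\le\nu_0$ when $k=0$. The last assertion follows from (8). $\square$

### A.2 Exact models for inexact short recurrences

In this subsection, $B$ is any bounded self-adjoint operator on a real Hilbert space $\mathcal H$. We use $\mathbf H$ and $J$ as in Section 3.3, and write $vw^{\mathrm T}$ for the map $z\mapsto\langle w,z\rangle v$.

Let $S(v_0,v_1,\dots)=(0,v_0,v_1,\dots)$ and $P_0=I-SS^*$. Then $S^*S=I$, $S^*J=0$ and $P_0S=0$. Componentwise operators commute with $S$ and $S^*$.

Given unit vectors $q_k\in\mathcal H$, define

$$W_k=I+(S-I)q_kq_k^{\mathrm T},\qquad U_0=I,\quad U_k=W_1\cdots W_k,\qquad\tilde q_k=U_{k-1}Jq_k.$$

Each $W_k$ is an isometry, and $W_k^*Jq_k=0$. Hence $U_j^*\tilde q_k=0$ for $j\ge k$, and the $\tilde q_k$ are orthonormal. The next lemma is the dilation step discussed in Section 2 (cf. Paige, 2010; Chen, 2026).

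**Lemma 2.** *Let $q_1,q_2,\dots$ be a sequence of unit vectors of length $n\le\infty$ satisfying*

$$Bq_k=b_{k-1}q_{k-1}+a_kq_k+b_kq_{k+1}+f_k.$$

*Here $b_0=0$, and $b_n=0$ if $n<\infty$; terms with these coefficients are omitted. Put $o_k=\langle q_k,q_{k+1}\rangle$, and suppose $\Delta=\sum_k(\|f_k\|+|b_ko_k|)<\infty$. Then there is a self-adjoint $E$ on $\mathbf H$ with $\|E\|\le24\Delta$ such that, for all $k$,*

$$(B+E)\tilde q_k=b_{k-1}\tilde q_{k-1}+a_k\tilde q_k+b_k\tilde q_{k+1}.$$

*Proof.* Define $\zeta_k=b_{k-1}o_{k-1}-b_ko_k$ and

$$T_k=B+b_k\big[(S^*-I)q_kq_{k+1}^{\mathrm T}+(S-I)q_{k+1}q_k^{\mathrm T}\big],\qquad T_0=B.$$

Direct multiplication gives

$$\begin{aligned}
T_{k-1}W_k&=BW_k+b_{k-1}\big[(I-S)q_{k-1}q_k^{\mathrm T}+(S-I)q_kq_{k-1}^{\mathrm T}+o_{k-1}(S-I)^2q_kq_k^{\mathrm T}\big],\\
W_kT_k&=W_kB+b_k\big[(I-P_0-S)q_kq_{k+1}^{\mathrm T}+(S-I)q_{k+1}q_k^{\mathrm T}+o_k(S-I)^2q_kq_k^{\mathrm T}\big].
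\end{aligned}$$

Also $BW_k-W_kB=(S-I)[(Bq_k)q_k^{\mathrm T}-q_k(Bq_k)^{\mathrm T}]$. Substituting the recurrence for $Bq_k$ yields

$$T_{k-1}W_k-W_kT_k=b_kP_0q_kq_{k+1}^{\mathrm T}+D_k,$$

where

$$D_k=(S-I)(f_kq_k^{\mathrm T}-q_kf_k^{\mathrm T})+\zeta_k(S-I)^2q_kq_k^{\mathrm T}.$$

Use the telescoping identity

$$BU_k-U_kT_k=\sum_{j=1}^kU_{j-1}(T_{j-1}W_j-W_jT_j)W_{j+1}\cdots W_k.$$

For $j<k$, the term containing $P_0$ vanishes, because $P_0q_jq_{j+1}^{\mathrm T}W_{j+1}=P_0Sq_jq_{j+1}^{\mathrm T}=0$. Thus

$$BU_k=U_kT_k+b_kU_{k-1}P_0q_kq_{k+1}^{\mathrm T}+\sum_{j\le k}U_{j-1}D_jU_j^*U_k.$$

Apply this identity with index $k-1$ to $Jq_k$. Since

$$T_{k-1}Jq_k=a_kJq_k+b_kW_kJq_{k+1}+Jf_k+\zeta_k(S-I)Jq_k,$$

we obtain

$$B\tilde q_k=b_{k-1}\tilde q_{k-1}+a_k\tilde q_k+b_k\tilde q_{k+1}+F\tilde q_k,\tag{12}$$

where

$$F=\sum_jU_{j-1}D_jU_j^*+\sum_jU_{j-1}\big[Jf_j+\zeta_j(S-I)Jq_j\big]\tilde q_j^{\mathrm T}.$$

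Here we used orthonormality and $U_j^*\tilde q_k=0$ for $j\ge k$. The two sums converge absolutely, with norms at most $8\Delta$ and $4\Delta$.

Let $P$ be the orthogonal projection onto the closed span of the $\tilde q_k$. By (12), $PFP$ is self-adjoint. Therefore

$$E=-FP-PF^*(I-P)$$

is self-adjoint, has norm at most $24\Delta$, and satisfies $E\tilde q_k=-F\tilde q_k$. $\square$

Now suppose that $\operatorname{spec}(B)\subset[\lambda,\Lambda]\subset(0,\infty)$, and put $\chi=\Lambda/\lambda$. For a sequence $y_0,y_1,\dots$ in $\mathcal H$, write $t_k=\|y_k\|$ and $s_k=y_{k-1}-y_k$. We say that $y_{k+1}$ results from an *$\eta_k$-step* if $y_k\ne0$ and $y_{k+1}$ is the least-norm element of $y_k'+\operatorname{span}\{w_k,s_k'\}$, for some vectors satisfying

$$\|y_k'-y_k\|\le\eta_kt_k,\qquad\|w_k-By_k\|\le\eta_k\Lambda t_k,\qquad\|s_k'-s_k\|\le\eta_kt_{k-1}.\tag{13}$$

For $k=0$, the last condition is replaced by $s_0'=0$.

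**Lemma 3.** *There are absolute constants $c_0\in(0,1/4]$ and $C_0$ with the following property. Let a finite or infinite sequence be generated from $y_0\ne0$ by $\eta_k$-steps, where $\eta_k\le c_0/\chi$ and $\sum_k\eta_k<\infty$. Then $t_k$ is decreasing, and there is a self-adjoint $\tilde B$ on $\mathbf H$ such that*

$$\|\tilde B-B\|\le C_0\Lambda\chi^{3/2}\sum_k\eta_k,\qquad t_k=\min_{p\in\mathcal P_k}\|p(\tilde B)Jy_0\|$$

*for every index $k$ of the sequence.*

*Proof.* Extend a finite sequence by steps with $\eta_k=0$, until it reaches zero or indefinitely. Let $n\le\infty$ be the first index with $y_n=0$. Put $\phi_k=\chi(\eta_{k-1}+\eta_k)\le2c_0$, with undefined $\eta$'s equal to zero. All constants in $O(\cdot)$ below are absolute.

*Step 1: progress and approximate orthogonality.* For $k<n$,

$$t_{k+1}\le\|y_k'-w_k/\Lambda\|\le(1-1/\chi+2\eta_k)t_k\le\left(1-\frac1{2\chi}\right)t_k.$$

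Thus $t_k$ decreases to zero, and

$$\gamma_k:=(t_{k-1}^2-t_k^2)^{1/2}\ge t_{k-1}/\sqrt{2\chi}.\tag{14}$$

The vector $y_{k+1}$ is orthogonal to $\mathcal V_k=\operatorname{span}\{w_k,s_k'\}$, and $y_k'-y_{k+1}\in\mathcal V_k$. Hence

$$\begin{aligned}
|\langle y_{k+1},s_{k+1}\rangle|&\le\eta_kt_kt_{k+1},\\
|\langle y_{k+1},s_k\rangle|&\le\eta_kt_{k-1}t_{k+1}\quad(k\ge1),\\
|\langle y_{k+1},By_k\rangle|&\le\eta_k\Lambda t_kt_{k+1}.
\end{aligned}\tag{15}$$

Set $q_k=s_k/\|s_k\|$. Since $\|s_k\|^2=\gamma_k^2-2\langle y_k,s_k\rangle$, (14) and (15) give

$$\|q_k-s_k/\gamma_k\|=\big|1-\|s_k\|/\gamma_k\big|\le4\chi\eta_{k-1}.\tag{16}$$

They also give

$$|\langle s_k,s_{k+1}\rangle|=|\langle s_k,y_k\rangle-\langle s_k,y_{k+1}\rangle|\le2\phi_k\gamma_k\gamma_{k+1}.$$

For sufficiently small $c_0$, it follows that $\langle q_k,q_{k+1}\rangle=O(\phi_k)$.

*Step 2: a symmetric three-term recurrence.* Let $1\le k<n$. The vectors $s_k'/\gamma_k$ and $(y_k'-y_{k+1})/\gamma_{k+1}$ lie in $\mathcal V_k$. They are within $O(\phi_k)$ of $q_k$ and $q_{k+1}$, respectively. Their Gram matrix is $I+O(\phi_k)$, so for sufficiently small $c_0$ they form a basis of $\mathcal V_k$. Expanding $w_k$ in this basis and using (13), we get

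$$By_k=\langle By_k,q_k\rangle q_k+\langle By_k,q_{k+1}\rangle q_{k+1}+O(\phi_k\Lambda t_k).$$

Put $d_k=\langle y_k,By_k\rangle$. By (14)–(16) and the symmetry of $B$,

$$\langle By_k,q_{k+1}\rangle=\frac{d_k}{\gamma_{k+1}}+O(\phi_k\Lambda t_k),\qquad
\langle By_k,q_k\rangle=-\frac{d_k}{\gamma_k}+O(\phi_k\Lambda t_k).$$

In particular, $d_k/\gamma_{k+1}$ and $d_k/\gamma_k$ are $O(\Lambda t_k)$, and

$$By_k=d_k\left(\frac{q_{k+1}}{\gamma_{k+1}}-\frac{q_k}{\gamma_k}\right)+O(\phi_k\Lambda t_k).\tag{17}$$

For $k=0$, the space $\mathcal V_0$ is one-dimensional, and the same argument gives (17) without the $q_0$ term. If $n<\infty$, then $By_n=0$ and $d_n=0$.

Define

$$a_k=\frac{d_{k-1}+d_k}{\gamma_k^2},\qquad b_k=-\frac{d_k}{\gamma_k\gamma_{k+1}},$$

with $b_0=0$, and $b_n=0$ if $n<\infty$. By (14), $|b_k|=O(\Lambda\sqrt\chi)$. By (16),

$$Bq_k=(By_{k-1}-By_k)/\gamma_k+O(\Lambda\phi_k).$$

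Substituting (17) gives the recurrence of Lemma 2, with $\|f_k\|=O(\Lambda\sqrt\chi(\phi_{k-1}+\phi_k))$. Consequently,

$$\Delta=O\Big(\Lambda\chi^{3/2}\sum_k\eta_k\Big).$$

Let $B_1=B+E$ be the operator supplied by Lemma 2.

*Step 3: exact minimal residuals.* Put $\tilde y_k=\sum_{j>k}\gamma_j\tilde q_j$. Orthonormality gives $\|\tilde y_k\|=t_k$. Define

$$v_k=d_k(\tilde q_{k+1}/\gamma_{k+1}-\tilde q_k/\gamma_k),$$

omitting the last term when $k=0$, and setting $v_n=0$ if $n<\infty$. The exact recurrence says that $\gamma_kB_1\tilde q_k=v_{k-1}-v_k$. Since $\|v_k\|=O(\Lambda t_k)$, summation gives $B_1\tilde y_k=v_k$.

We claim that

$$\operatorname{span}\{\tilde q_1,\dots,\tilde q_k\}=\operatorname{span}\{B_1\tilde y_0,\dots,B_1^k\tilde y_0\}.\tag{18}$$

This is trivial for $k=0$. If it holds for some $k<n$, then $\tilde y_k=p(B_1)\tilde y_0$ for some $p\in\mathcal P_k$. Hence $v_k$ lies in the right side of (18) at index $k+1$. Since $d_k>0$, so does $\tilde q_{k+1}$. Comparing dimensions completes the induction.

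The difference $\tilde y_k-\tilde y_0$ belongs to the space (18), and $\tilde y_k$ is orthogonal to it. Therefore

$$t_k=\min_{p\in\mathcal P_k}\|p(B_1)\tilde y_0\|.$$

*Step 4: the initial vector.* By (14)–(16),

$$U_{k-1}Jy_{k-1}-U_kJy_k=\|s_k\|\tilde q_k-\langle q_k,y_k\rangle U_{k-1}(S-I)Jq_k=\gamma_k\tilde q_k+O(\phi_kt_0).$$

Summation gives $\|Jy_0-\tilde y_0\|=O(t_0\chi\sum_k\eta_k)$. Both vectors have norm $t_0$, so there is a plane rotation $V$ with $V\tilde y_0=Jy_0$ and $\|V-I\|=\|Jy_0-\tilde y_0\|/t_0$.

The operator $\tilde B=VB_1V^*$ has the required minimal residual norms, and

$$\|\tilde B-B\|\le\|E\|+2\Lambda\|V-I\|=O\Big(\Lambda\chi^{3/2}\sum_k\eta_k\Big).\qquad\square$$

### A.3 The symmetric case

***Proof of Theorem 1.*** In Appendix A.1, take $h=1/(2\sqrt\chi)$, and put $\eta_k=16\omega\nu_k$. By (6),

$$\sum_k\eta_k\le2100\,\omega^{3/2}\chi^{1/4}(m+\sqrt\chi)\varepsilon.$$

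Choose $C=2100\max\{C_0,1/c_0\}$. Then (3) implies

$$C_0\Lambda\chi^{3/2}\sum_k\eta_k\le\delta,\qquad\eta_k\le\min\{c_0/\chi,\delta/\Lambda\},\qquad\nu_0\le1/4.\tag{19}$$

We prove by induction that iteration $k$ is an $\eta_k$-step for $B=A\oplus\beta^{-1}I$. Suppose this holds for the preceding iterations, and that $y_k\ne0$.

Apply Lemma 3 to $y_0,\dots,y_k$. The resulting operator is within $\delta\le\lambda/2$ of $B$, so its spectrum lies in $[\lambda/2,3\Lambda/2]$. By (2),

$$t_j\le2\left(1-\frac2{\sqrt{3\chi}+1}\right)^jt_0\le2(1-h)^jt_0\qquad(0\le j\le k).$$

Lemma 1 therefore applies to iteration $k$. Set

$$w_k=(y_k'-\hat r_{k+1})/\beta,\qquad s_k'=y_{k-1}'-y_k'.$$

Line 5 minimizes the norm over $y_k'+\operatorname{span}\{w_k,s_k'\}$, and $s_0'=0$. The choice of the additional eigenvalue gives the identity

$$I-\beta B=(I-\beta A)\oplus0=G_k.$$

Using (7), $1/\beta\le\Lambda$ and $t_k\le t_{k-1}$, we obtain

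$$\|y_k'-y_k\|\le4\nu_kt_k,\qquad\|w_k-By_k\|\le(4+12\omega)\nu_k\Lambda t_k,\qquad\|s_k'-s_k\|\le8\nu_kt_{k-1}.$$

These inequalities imply (13) and complete the induction.

Lemma 1 gives the assertions about evaluation points and stopping. Applying Lemma 3 to the entire run gives (i). Statement (ii) follows from (7) and (19).

Finally, $\operatorname{spec}(\tilde B)\subset\Sigma_\delta$. Thus (i) and the spectral theorem give

$$t_k\le\mathcal E_k(\Sigma_\delta)t_0\le2\mathcal E_k(\Sigma_\delta)\|r_0\|.$$

By (ii), $\|r_{k+1}\|\le(\omega+\frac12)t_k\le\frac32\omega t_k$. This proves (iii). $\square$

***Proof of Corollary 1.*** (a) Here $\omega=1$, $\lambda=\mu$, $\Lambda=L$ and $\varepsilon=2\sqrt{M\|r_0\|}$. Since $2+\sqrt\chi\le3\sqrt\chi$,

$$\delta/\mu\le6C\chi^{13/4}\sqrt{M\|r_0\|}\le\vartheta.$$

Apply Theorem 1(iii) and (2) on $[(1-\vartheta)\mu,L+\vartheta\mu]$.

(b) For sufficiently large $j$, there is $p\in\mathcal P_{j-1}$ such that $P(s)=(1-\beta s)p(s)$ satisfies $|P|<\varrho^j$ on $K$. Also $P(1/\beta)=0$. By continuity, $|P|\le\varrho^j$ on a $\delta_0$-neighbourhood of $K\cup\{1/\beta\}$. Use $P^{\lfloor k/j\rfloor}\in\mathcal P_k$ in Theorem 1(iii).

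(c) Let $P(s)=\prod_{z\in\Sigma}(1-s/z)$. At any point of $\Sigma_\delta$, one factor has modulus at most $\delta/\lambda$, and each other factor has modulus at most $\chi$. Use $P^{\lfloor k/l\rfloor}$ in Theorem 1(iii). The last assertion follows from $\delta=O(\|r_0\|^{1/2})$. $\square$

### A.4 The general contractive case

***Proof of Theorem 2.*** Use Appendix A.1 with $\omega=1$ and $h=(1-\kappa_0)/2$. The hypothesis gives

$$13\nu_0\le120\varepsilon/\sqrt h\le h.$$

Suppose that $0<t_j\le(1-h)^jt_0$ for $0\le j\le k$. The vector $\hat r_{k+1}$ is admissible in Line 5, so Lemma 1 gives

$$t_{k+1}\le\|\hat r_{k+1}\|\le(\|I-\beta_kA\|+12\nu_k)t_k\le(1-h)t_k.$$

By induction, Lemma 1 applies throughout the run. In particular, the method can stop only at $x^*$.

We have $t_k=\theta_k\|\hat r_k\|\le\theta_k(1+\nu_k)\|r_k\|$ and $\|I-\beta_kA\|+12\nu_k\le1$. Therefore

$$\|r_{k+1}\|\le\|\hat r_{k+1}\|\le\theta_k(\|I-\beta_kA\|+13\nu_k)\|r_k\|.$$

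Both stated inequalities follow from $13\nu_k\le120\varepsilon/\sqrt h\le h$ and $\kappa_0+h=1-h$. $\square$
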